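# On the Graphs for Which Maximum Margin Bayesian Networks Are Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum margin Bayesian networks (MMBNs) with fully connected graphs are known to be Bayes consistent if there are two classes, or if some class has posterior probability above 1/2 at every input. We determine all directed acyclic graphs on discrete nodes for which this guarantee holds. Call a graph *nested* if the families that contain the class node are totally ordered by inclusion. With two classes, MMBNs on nested graphs are consistent for every distribution. On every other graph, they fail for a distribution that the graph can represent. With three or more classes, the guarantee for representable distributions holds exactly for the nested graphs in which the class node has no spouse or a single binary spouse. For the remaining nested graphs, we give a posterior threshold that restores consistency. Finally, for two classes and a representable distribution with Bayes error $R\to0$, the worst-case asymptotic error of MMBNs is $(1+o(1))R\log(1/R)/\log\log(1/R)$.

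## 1 INTRODUCTION

Maximum margin Bayesian networks (MMBNs) are Bayesian network (BN) classifiers whose parameters are trained to make the observed class more probable than its strongest competitor by a prescribed factor (Guo et al., 2005; Pernkopf et al., 2012). Tschiatschek and Pernkopf (2013) proved that MMBNs with fully connected graphs are Bayes consistent in two cases: if the class variable is binary, and if every input has a *dominant* class, i.e. one with posterior probability above 1/2. They also gave a naive Bayes (NB) example in which some maximizers of the margin objective are Bayes optimal and others are not. Rates of convergence and the size of the asymptotic suboptimality were left to future work.

The margin objective is based on the loss of Crammer and Singer (2001). Its behavior is well understood when the scores at different inputs can be chosen freely (Zhang, 2004; Liu, 2007), and this analysis has been extended to structured losses (Nowak-Vila et al., 2022; Fei and Luo, 2026). A graph with missing edges couples the scores, so these results do not apply. For restricted score classes, Kitagawa et al. (2021) give a sufficient condition for consistency of the binary hinge loss. For halfspaces, Awasthi et al. (2015) show inconsistency under bounded noise, and Ben-David et al. (2012) bound the error in terms of a geometric margin. None of these works decides which BN structures are consistent. We answer this question, and our main results are:

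1. With two classes, MMBNs are Bayes consistent for all distributions if and only if the graph is nested. The same condition is necessary and sufficient if only representable distributions are considered.
2. With $K\ge3$ classes, MMBNs are Bayes consistent for all representable distributions with dominant classes if and only if the graph is nested and the spouses of the class node have $m\le2$ joint values. For nested graphs with $m\ge3$, it suffices to replace the threshold $1/2$ by $1-1/\min\{K,m\}$. This value is optimal when the last child of the class node has at least $\min\{K,m\}$ values.
3. With two classes and a representable distribution of Bayes error $R$, the worst-case ratio of the asymptotic error to $R$ is $(1+o(1))\log(1/R)/\log\log(1/R)$.

The positive results come with exponential rates. The negative results hold for *every* maximizer of the margin objective.

Section 2 fixes the notation, and Section 3 reviews MMBNs. The results are derived in Section 4 and discussed in Section 5. Section 6 concludes, and the longer proofs are in the appendices.

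## 2 BACKGROUND

The class variable $C$ takes values in $\{1,\dots,K\}$, where $K\ge2$. Each feature in $\mathbf X=(X_1,\dots,X_L)$ takes finitely many values, including $0$ and $1$. The training set consists of the first $N$ terms of an i.i.d. sequence from the true distribution $\mathrm P^*(C,\mathbf X)$. Its empirical distribution is $\mathrm P^{\mathcal T}$.

Let $\mathcal G$ be any directed acyclic graph on $C,X_1,\dots,X_L$. In particular, $C$ may have parents. The *family* of a node $V$ is $Fa(V)=Pa(V)\cup\{V\}$. A *spouse* is a feature that shares a child with $C$ and is not adjacent to $C$. We write $\mathcal B(\mathcal G)$ for the set of BNs on $\mathcal G$ with strictly positive conditional probabilities.

Let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $e_1,\dots,e_K$. A *table* is a map $q\colon\mathbf x\mapsto q(\mathbf x)\in\Delta$, for example the posterior of a BN. It classifies $\mathbf x$ by choosing uniformly from $\arg\max_c q_c(\mathbf x)$. The error of a table or classifier under $\mathrm P$ is denoted by $\mathrm{Err}_{\mathrm P}$, and $\mathrm{Err}=\mathrm{Err}_{\mathrm P^*}$. The infimum of $\mathrm{Err}$ over $\mathcal B(\mathcal G)$ is denoted by $\mathrm{Err}^{\mathcal G}$.

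**Definition 1** (Representable, Dominant). *A distribution $\mathrm P$ is* representable *if it factorizes according to $\mathcal G$, with zero probabilities allowed. It is* $\tau$-dominant *if $\max_c\mathrm P(c|\mathbf x)>\tau$ whenever $\mathrm P(\mathbf x)>0$.*

If $\mathrm P^*$ is representable, then $\mathrm{Err}^{\mathcal G}$ is the Bayes error. Indeed, if we approximate its conditional probabilities by positive ones, the posteriors converge wherever $\mathrm P^*(\mathbf x)>0$. Hence they eventually select only Bayes optimal classes.

## 3 MAXIMUM MARGIN BAYESIAN NETWORKS

### 3.1 Formulation in Terms of Posteriors

Fix a margin parameter $\gamma>0$. For $p\in\Delta$ and a table $q$, define the loss and the margin risk by

$$
\ell(p,c)=\Big(1-\frac1\gamma\log\frac{p_c}{\max_{c'\ne c}p_{c'}}\Big)_+,\qquad
M_{\mathrm P}(q)=\sum_{c,\mathbf x}\mathrm P(c,\mathbf x)\,\ell(q(\mathbf x),c),
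$$

where $0\cdot\infty=0$. They are continuous in $p$ and $q$, respectively, as maps into $[0,\infty]$. The objective of Pernkopf et al. (2012), which is the one analyzed by Tschiatschek and Pernkopf (2013), is

$$
\sum_{c,\mathbf x}\mathrm P^{\mathcal T}(c,\mathbf x)\min\Big(\gamma,\log\frac{\mathrm P^{\mathcal B}(c,\mathbf x)}{\max_{c'\neq c}\mathrm P^{\mathcal B}(c',\mathbf x)}\Big)=\gamma\big(1-M_{\mathrm P^{\mathcal T}}(q)\big),\tag{1}
$$

where $q$ is the posterior of the BN $\mathcal B$. On general graphs, the supremum of (1) need not be attained. We therefore work with the closure $\mathcal Q(\mathcal G)$ of the set of posteriors of BNs in $\mathcal B(\mathcal G)$.

**Definition 2** (MMBN). *An MMBN is a minimizer of $M_{\mathrm P^{\mathcal T}}$ over $\mathcal Q(\mathcal G)$.*

MMBNs exist by compactness, and every BN that maximizes (1) yields one. This includes BNs with zero entries, since by approximation their posteriors agree, where defined, with an element of $\mathcal Q(\mathcal G)$.

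**Definition 3** (Consistency, Failure). *MMBNs are* Bayes consistent *for $\mathrm P^*$ if, almost surely, every sequence $q^N$ of MMBNs satisfies $\mathrm{Err}(q^N)\to\mathrm{Err}^{\mathcal G}$. They* fail *for $\mathrm P^*$ if there is a constant $\delta>0$ such that, almost surely, for all large $N$ every MMBN has error at least $\mathrm{Err}^{\mathcal G}+\delta$.*

### 3.2 Minimizers of the Margin Risk

Let $v^a\in\Delta$ be proportional to the vector with entry $e^\gamma$ at position $a$ and entries $1$ elsewhere. The vectors $v^1,\dots,v^K$ are affinely independent, and $\ell(v^a,c)=2\cdot\mathbf 1\{a\ne c\}$. For a deterministic classifier $g$, let $v^g$ be the table $\mathbf x\mapsto v^{g(\mathbf x)}$. Then

$$
M_{\mathrm P}(v^g)=2\,\mathrm{Err}_{\mathrm P}(g).\tag{2}
$$

The next two lemmas are standard; for the first, cf. Zhang (2004) and Liu (2007).

**Lemma 1** (Single input). *Let $\pi\in\Delta$ satisfy $\pi_a>1/2$. Then $v^a$ minimizes $J(p)=\sum_c\pi_c\ell(p,c)$ over $\Delta$, and every minimizer has its unique largest entry at $a$. If $\pi$ is positive, then $v^a$ is the only minimizer.*

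*Proof.* If $p_a=0$, then $J(p)=\infty$. Otherwise, put $b=1-\pi_a$ and $t=\gamma^{-1}\log(p_a/\max_{c\neq a}p_c)$. For $c\ne a$,

$$
\ell(p,c)\ge\big(1+\gamma^{-1}\log(p_a/p_c)\big)_+\ge(1+t)_+ .
$$

Hence

$$
J(p)\ge\pi_a(1-t)_++b(1+t)_+\ge2b+(\pi_a-b)(1-t)_+.
$$

Since $J(v^a)=2b$, the vector $v^a$ is a minimizer, and all minimizers have $t\ge1$. They therefore have $\ell(p,c)\ge2$ for all $c\ne a$. If $\pi$ is positive, equality must hold for each such $c$, which gives $p_a=e^\gamma p_c$. □

**Lemma 2** (Large samples). *Almost surely, every sequence $q^N$ of MMBNs satisfies $M_{\mathrm P^*}(q^N)\to\min_{\mathcal Q(\mathcal G)}M_{\mathrm P^*}$. If a relatively open set $O\subseteq\mathcal Q(\mathcal G)$ contains all minimizers of $M_{\mathrm P^*}$, then almost surely it contains all MMBNs for large $N$.*

*Proof.* Almost surely, $(1-\delta_N)\mathrm P^*\le\mathrm P^{\mathcal T}\le(1+\delta_N)\mathrm P^*$ with $\delta_N\to0$. As $\ell\ge0$, this gives $M_{\mathrm P^*}(q^N)\le\frac{1+\delta_N}{1-\delta_N}\min M_{\mathrm P^*}$ for large $N$. The minimum is finite, because the uniform table has risk $1$. The minimum over the compact complement of $O$ is strictly larger. □

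## 4 THEORETICAL RESULTS

### 4.1 Bayes Consistency of MMBNs with Nested Graphs

**Definition 4** (Nested Graph). *The graph $\mathcal G$ is* nested *if the families of $C$ and of its children are totally ordered by inclusion. Let $m$ be the number of joint values of the spouses, with $m=1$ if there are none, and put*

$$
\kappa=\max\{2,\min\{K,m\}\}.
$$

Fully connected graphs are nested. So is the graph whose only edges lead from $C,X_2,\dots,X_L$ to $X_1$. Nested graphs with spouses do not satisfy the condition under which Roos et al. (2005) identify BN classifiers with logistic regression models, so we need another description of their posteriors.

In a nested graph, the children $Y_1,\dots,Y_k$ of $C$ can be ordered so that $Fa(C)\subset Fa(Y_1)\subset\dots\subset Fa(Y_k)$. By acyclicity, each family in this chain is contained in the parent set of the next child. Thus

$$
Z_0=Pa(C),\qquad Pa(Y_j)=(C,Z_{j-1},S_j),\qquad Z_j=(Z_{j-1},S_j,Y_j),
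$$

where the possibly empty sets $S_1,\dots,S_k$ partition the spouses. The set $Z_k$ is the Markov blanket of $C$, and we call $Y_k$ the *last child*.

**Lemma 3** (Posteriors of nested graphs). *Let $\mathcal G$ be nested. A table $q$ belongs to $\mathcal Q(\mathcal G)$ if and only if there are $\Delta$-valued functions $Q_j$ of $Z_j$, $0\le j\le k$, such that $q(\mathbf x)=Q_k(z_k)$ and*

$$
Q_{j-1}(z)\in\operatorname{conv}\{Q_j(z,s,y):y\}\qquad\text{for all }j\ge1,\ z,\ s.\tag{3}
$$

The proof is given in Appendix A. It iterates the splitting argument of Aumann and Maschler (1995).

Let $\mathcal H$ be the finite set of classifiers $g$ with $v^g\in\mathcal Q(\mathcal G)$.

**Lemma 4** (Two classes). *Let $K=2$, let $\mathcal G$ be nested, and let $\mathrm P$ be any distribution. Every minimizer of $M_{\mathrm P}$ over $\mathcal Q(\mathcal G)$ classifies as the equal mixture of two minimizers of $\mathrm{Err}_{\mathrm P}$ over $\mathcal H$. Moreover, $\min_{\mathcal H}\mathrm{Err}=\mathrm{Err}^{\mathcal G}$.*

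**Lemma 5** (Any number of classes). *Let $\mathcal G$ be nested, and let $\mathrm P^*$ be representable and $(1-1/\kappa)$-dominant. Then some $g\in\mathcal H$ returns the dominant class at every $\mathbf x$ with $\mathrm P^*(\mathbf x)>0$.*

These lemmas are proved in Appendices B and C. They yield the positive half of the characterization.

**Theorem 1.** *MMBNs with a nested graph are Bayes consistent for $\mathrm P^*$ if*

*(a) $K=2$ and $\mathrm P^*$ is arbitrary, or*

*(b) $\mathrm P^*$ is representable and $(1-1/\kappa)$-dominant.*

*In both cases, the probability that some MMBN has error different from $\mathrm{Err}^{\mathcal G}$ decays exponentially in $N$. In case (b), it is at most*

$$
\sum_{z:\ \mathrm P^*(Z_k=z)>0}\exp\Big(-N\big(\sqrt{a_z}-\sqrt{b_z}\big)^2\Big),\tag{4}
$$

*where $a_z=\max_c\mathrm P^*(c,z)$ and $b_z=\mathrm P^*(z)-a_z$.*

*Proof.* (a) If $g\in\mathcal H$ has error $\mathrm{Err}^{\mathcal G}+d$ with $d>0$, then by Hoeffding's inequality it minimizes the empirical error over $\mathcal H$ with probability at most $e^{-Nd^2/2}$. Take a union bound over $\mathcal H$, and apply Lemma 4 with $\mathrm P=\mathrm P^{\mathcal T}$.

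(b) Take $g$ from Lemma 5. The true posterior, the classifier $g$ and all tables in $\mathcal Q(\mathcal G)$ are functions of $Z_k$. Suppose that, for each $z$ in (4), the class $g(z)$ has a strict majority among the samples with $Z_k=z$. By Lemma 1, the table $v^g$ then minimizes every inner sum of

$$
M_{\mathrm P^{\mathcal T}}(q)=\sum_z\sum_c\mathrm P^{\mathcal T}(c,z)\,\ell(q(z),c).
$$

Since $v^g\in\mathcal Q(\mathcal G)$, every MMBN minimizes every inner sum as well. By Lemma 1, it predicts $g(z)$ and is Bayes optimal.

By Markov's inequality, the majority at $z$ is missing with probability at most $(1-a_z-b_z+a_zt+b_z/t)^N$ for every $t\in(0,1]$. Letting $t\to\sqrt{b_z/a_z}<1$ gives (4).

In both cases, the Borel–Cantelli lemma gives almost sure convergence. □

A fully connected graph represents every distribution and has $\kappa=2$. Theorem 1 therefore contains Theorem 1 of Tschiatschek and Pernkopf (2013).

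### 4.2 The Conditions on the Graph Are Necessary

It is not enough to show that the ideal margins are unattainable, since an MMBN could classify correctly with smaller margins. The following lemma turns a constraint on $\mathcal Q(\mathcal G)$ into a misclassification.

**Lemma 6** (Criterion for failure). *Let $\mathrm P^\varepsilon$, for small $\varepsilon>0$, be positive, representable and $1/2$-dominant, with the same Bayes classifier $h$. Let $E$ be a set of inputs, and assume the following as $\varepsilon\to0$.*

*(i) For $\mathbf x\notin E$, the posterior $\mathrm P^\varepsilon(C|\mathbf x)$ converges to a positive vector whose entry $h(\mathbf x)$ exceeds $1/2$.*

*(ii) Some $g\in\mathcal H$ satisfies $\mathrm{Err}_{\mathrm P^\varepsilon}(g)-\mathrm{Err}_{\mathrm P^\varepsilon}(h)=o(\min_{\mathbf x\notin E}\mathrm P^\varepsilon(\mathbf x))$.*

*(iii) No $q\in\mathcal Q(\mathcal G)$ has both $q=v^h$ outside $E$ and $h(\mathbf x)\in\arg\max_cq_c(\mathbf x)$ for all $\mathbf x\in E$.*

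*Then MMBNs fail for $\mathrm P^\varepsilon$ whenever $\varepsilon$ is small enough.*

*Proof.* Let $O$ be the relatively open set of all $q\in\mathcal Q(\mathcal G)$ with $h(\mathbf x)\notin\arg\max_cq_c(\mathbf x)$ for some $\mathbf x\in E$. Every table in $O$ exceeds the Bayes error by at least

$$
\min_{\mathbf x,\ c\neq h(\mathbf x)}\big(\mathrm P^\varepsilon(h(\mathbf x),\mathbf x)-\mathrm P^\varepsilon(c,\mathbf x)\big)>0.
$$

By Lemma 2, it suffices to show that $O$ contains all minimizers of $M_{\mathrm P^\varepsilon}$ for small $\varepsilon$.

Otherwise, along some sequence $\varepsilon\to0$, there are minimizers $q^\varepsilon\notin O$ that converge to a table $q\in\mathcal Q(\mathcal G)\setminus O$. By Lemma 1, the numbers

$$
D^\varepsilon(\mathbf x)=\sum_c\mathrm P^\varepsilon(c|\mathbf x)\big[\ell(q^\varepsilon(\mathbf x),c)-\ell(v^{h(\mathbf x)},c)\big]
$$

are nonnegative. Comparing $q^\varepsilon$ with $v^g$ and using (2), we obtain

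$$
\sum_{\mathbf x}\mathrm P^\varepsilon(\mathbf x)D^\varepsilon(\mathbf x)\le2\big(\mathrm{Err}_{\mathrm P^\varepsilon}(g)-\mathrm{Err}_{\mathrm P^\varepsilon}(h)\big).
$$

By (ii), $D^\varepsilon(\mathbf x)\to0$ for $\mathbf x\notin E$. By (i), continuity and the uniqueness in Lemma 1, $q=v^h$ outside $E$. This contradicts (iii). □

**Theorem 2.** *Fix $\mathcal G$, the ranges of all nodes, and $\gamma>0$. In each of the following cases, MMBNs fail for some positive, representable, $\tau$-dominant distribution:*

*(a) $\mathcal G$ is not nested, and $\tau<1$ is arbitrary.*

*(b) $\mathcal G$ is nested, $\kappa\ge3$, and $\tau=1/2$.*

*(c) $\mathcal G$ is nested, $\kappa\ge3$, the last child has at least $\kappa$ values, and $\tau<1-1/\kappa$ is arbitrary.*

The distributions are constructed in Appendix D. Together, Theorems 1 and 2 give the characterization.

**Corollary 1.** *MMBNs on $\mathcal G$ are Bayes consistent for all representable $1/2$-dominant distributions if and only if $\mathcal G$ is nested and $\min\{K,m\}\le2$. For $K=2$, this is also equivalent to Bayes consistency for all distributions.*

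### 4.3 The Worst-Case Asymptotic Error

We now determine how large the error can be when consistency fails. Put

$$
\Phi(R)=R\,\frac{\log(1/R)}{\log\log(1/R)}.
$$

**Theorem 3.** *Let $K=2$ and $\gamma>0$. The terms $o(1)$ below depend only on $R$ and vanish as $R\to0$.*

*(a) For every graph and every representable $\mathrm P^*$ with Bayes error $R>0$, almost surely every sequence $q^N$ of MMBNs satisfies*

$$
\limsup_{N\to\infty}\mathrm{Err}(q^N)\le R\,\inf_{b>0}\Big(1+\frac{e^{b-1}+\log(1/R)}{b}\Big)\le(1+o(1))\,\Phi(R).
$$

*(b) For every sufficiently small $R>0$, there are a graph with binary nodes and a representable $\mathrm P^*$ with Bayes error $R$ such that almost surely every sequence $q^N$ of MMBNs satisfies*

$$
\liminf_{N\to\infty}\mathrm{Err}(q^N)\ge(1-o(1))\,\Phi(R).
$$

The proof is given in Appendix E. The upper bound does not depend on the graph, the number of features or their ranges.

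## 5 DISCUSSION

If $C$ is a parent of every feature, as in NB and its augmented variants, then the graph is nested only when it is fully connected. Within this family, a single missing edge destroys consistency, even when all posteriors are arbitrarily close to deterministic. Outside this family, consistency can survive restrictions of the model. For example, with binary nodes, (3) shows that the graph $C\to X_1\leftarrow X_2$ cannot express a nonconstant deterministic classifier that depends only on $X_2$. Still, its MMBNs reach the best error in the model for every distribution.

Tschiatschek and Pernkopf (2013) suggested choosing among the maximizers of the margin objective by a secondary criterion such as likelihood. Theorem 2 shows that no such rule restores consistency, because all maximizers can be suboptimal. On the positive side, the events used in the proof of Theorem 1 do not depend on $\gamma$. That theorem therefore also covers a value of $\gamma$ selected from the data.

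## 6 CONCLUSION

We characterized the graphs on which MMBNs have the consistency guarantee previously known for fully connected graphs, and proved exponential rates on them. For two classes and representable distributions, we also determined the worst-case asymptotic error, including its leading constant.

Three questions are left open. If $\kappa\ge3$ and the last child has fewer than $\kappa$ values, we only locate the optimal dominance threshold in $(1/2,1-1/\kappa]$. For $K\ge3$, we have not treated distributions that are not representable. Finally, the graphs in Theorem 3(b) have spouses, and the worst case for NB may be smaller.

## A PROOF OF LEMMA 3

Every distribution that factorizes according to a nested graph satisfies

$$
C\perp S_j\mid Z_{j-1}\quad(1\le j\le k),\qquad C\perp\mathbf X\mid Z_k.\tag{5}
$$

Indeed, the proper ancestors of $Y_j$ include $C$, $Z_{j-1}$ and $S_j$, but none of $Y_j,\dots,Y_k$. Their marginal distribution is the product of their conditional probabilities, and the factors that involve $C$ depend only on $(C,Z_{j-1})$. This proves the first statement. The second follows in the same way from the full factorization.

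*Necessity.* For a positive BN, put $Q_j(z)=\mathrm P(C|Z_j=z)$. By (5), the posterior is $Q_k$, and

$$
Q_{j-1}(z)=\sum_yw_j(y|z,s)\,Q_j(z,s,y)\tag{6}
$$

with $w_j(y|z,s)=\mathrm P(y|z,s)$. By compactness, the existence of such functions and probability weights passes to the closure.

*Sufficiency.* Condition (3) provides probability weights that satisfy (6). Suppose first that all $Q_j$ and $w_j$ are positive. Define

$$
\mathrm P(c|z_0)=Q_0(z_0)_c,\qquad \mathrm P(Y_j=y|c,z,s)=w_j(y|z,s)\frac{Q_j(z,s,y)_c}{Q_{j-1}(z)_c},
$$

and give all other nodes uniform conditional distributions. These probabilities are normalized by (6). Their product telescopes to

$$
\mathrm P(c,\mathbf x)=\text{const}\cdot Q_k(z_k)_c\prod_{j=1}^kw_j(y_j|z_{j-1},s_j),\tag{7}
$$

so the posterior is $Q_k$.

In general, mixing all $Q_j$ with the same small amount of the uniform vector preserves (6). Since $\mathcal Q(\mathcal G)$ is closed, we may thus assume that the $Q_j$ are positive. Choose positive weights $w_j'\to w_j$, put $Q_0'=Q_0$, and define recursively

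$$
Q_j'(z,s,y)=Q_j(z,s,y)+Q_{j-1}'(z)-\sum_{y'}w_j'(y'|z,s)\,Q_j(z,s,y').
$$

These vectors have entry sum $1$, satisfy (6) with the weights $w'_j$, and converge to $Q_j$. They are eventually positive, so $Q_k$ is a limit of posteriors of positive BNs. □

## B PROOF OF LEMMA 4

We show that $\mathcal Q(\mathcal G)$ is closed under thresholding, and then average over thresholds. The averaging step is a known device, cf. Kalai et al. (2008) and Kitagawa et al. (2021).

Identify a table $q$ with its *score* $f=\gamma^{-1}\log(q_1/q_2)\in[-\infty,\infty]$. The losses for the classes $1$ and $2$ are $(1-f)_+$ and $(1+f)_+$. In terms of the scores $f_j$ of the $Q_j$, condition (3) reads

$$
\min_yf_j(z,s,y)\le f_{j-1}(z)\le\max_yf_j(z,s,y).
$$

It is preserved when one nondecreasing map is applied to all scores. In particular, $\mathcal H$ does not depend on $\gamma$. For $q\in\mathcal Q(\mathcal G)$, let $g_t$ predict class $1$ where $f>t$ and class $2$ elsewhere. Since $v^1$ and $v^2$ have the scores $1$ and $-1$, the same observation gives $g_t\in\mathcal H$.

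Choose $\delta\in(0,1)$ smaller than all nonzero values of $|f|$. Then $g_t=g_\delta$ for $t\in(0,\delta]$, and $g_t=g_{-\delta}$ for $t\in[-\delta,0)$. The table $q$ classifies as the equal mixture of $g_\delta$ and $g_{-\delta}$.

We have $\int_{-1}^1\mathbf 1\{f\le t\}\,dt\le(1-f)_+$ and $\int_{-1}^1\mathbf 1\{f>t\}\,dt\le(1+f)_+$. If $q$ minimizes $M_{\mathrm P}$, these inequalities and (2) give

$$
2\min_{\mathcal H}\mathrm{Err}_{\mathrm P}\ge M_{\mathrm P}(q)\ge\int_{-1}^1\mathrm{Err}_{\mathrm P}(g_t)\,dt\ge2\min_{\mathcal H}\mathrm{Err}_{\mathrm P}.
$$

Thus $g_t$ minimizes $\mathrm{Err}_{\mathrm P}$ over $\mathcal H$ for almost all $t\in(-1,1)$. Hence so do $g_\delta$ and $g_{-\delta}$.

The mixture representation applies to every BN in $\mathcal B(\mathcal G)$, so $\mathrm{Err}^{\mathcal G}\ge\min_{\mathcal H}\mathrm{Err}$. Conversely, each $g\in\mathcal H$ is the classifier of any BN whose posterior is close enough to $v^g$. □

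## C PROOF OF LEMMA 5

Call an assignment *possible* if it has positive probability under $\mathrm P^*$. We define sets of classes by backward recursion. For a possible value $z$ of $Z_k$, let $\Lambda_k(z)$ contain only the dominant class, which is well defined by (5). For an impossible value, let it contain all classes. Put

$$
\Lambda_{j-1}(z)=\bigcap_s\Gamma_j(z,s),\qquad\Gamma_j(z,s)=\bigcup_y\Lambda_j(z,s,y).
$$

If $z$ or $(z,s)$ is impossible, then so are all its extensions, and the corresponding set contains all classes.

Let $m_j$ be the number of joint values of $(S_{j+1},\dots,S_k)$, with $m_k=1$. We claim that every possible value $z$ of $Z_j$ satisfies

$$
\mathrm P^*(c|z)<\frac1\kappa\quad\text{for all }c\notin\Lambda_j(z),\qquad\mathrm P^*(C\notin\Lambda_j(z)\mid z)<\frac{m_j}\kappa.\tag{8}
$$

For $j=k$, this is the dominance assumption. Assume (8) at level $j$, and let $z$ be a possible value of $Z_{j-1}$. If $(z,s)$ is possible, then by (5) the vector $\mathrm P^*(C|z)=\mathrm P^*(C|z,s)$ is an average of the vectors $\mathrm P^*(C|z,s,y)$ over the possible $(z,s,y)$. Therefore

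$$
\mathrm P^*(c|z)<\frac1\kappa\quad\text{for all }c\notin\Gamma_j(z,s),\qquad\mathrm P^*(C\notin\Gamma_j(z,s)\mid z)<\frac{m_j}\kappa.
$$

Both statements are trivial if $(z,s)$ is impossible. A class outside $\Lambda_{j-1}(z)$ lies outside some $\Gamma_j(z,s)$, which gives the first part of (8) at level $j-1$. A union bound over $s$ gives the second.

It follows that no set $\Lambda_j(z)$ is empty. Otherwise, $z$ would be possible, and (8) would give both $1<K/\kappa$ and $1<m/\kappa$, contrary to $\kappa\ge\min\{K,m\}$.

We now select classes $g_j(z)\in\Lambda_j(z)$ by forward recursion, starting with any choice of $g_0$. For each $(z,s)$, some $y$ satisfies $g_{j-1}(z)\in\Lambda_j(z,s,y)$. For this $y$, put $g_j(z,s,y)=g_{j-1}(z)$. For every other $y$, take any element of $\Lambda_j(z,s,y)$. The functions $Q_j=v^{g_j}$ satisfy (3). By Lemma 3, $g=g_k$ belongs to $\mathcal H$, and it returns the dominant class at all possible inputs. □

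## D PROOF OF THEOREM 2

We may assume $\tau\ge1/2$. In each case, we verify the conditions of Lemma 6.

### D.1 Graphs That Are Not Nested

Fix a topological order, and list $Y_0=C$ and its children $Y_1,\dots,Y_k$ in this order. Since $\mathcal G$ is not nested, there are an index $j\ge1$ and a node $W\in Fa(Y_{j-1})\setminus Fa(Y_j)$. Put $Y=Y_j$. Then $W$ is a feature that precedes $Y$ and is not a parent of $Y$.

**The distributions.** For a large constant $\theta$, put $\pi=(\theta^3,1,\dots,1)$ and $\beta=(1,\theta^2,1,\dots,1)$. Whenever we specify the probability that a feature equals $1$, its other values share the remaining probability equally. Let $\mathrm P^\varepsilon(Y=1|c)=\varepsilon\beta_c$, and distinguish three cases.

1. If $j=1$, then $W\in Pa(C)$. Let $\mathrm P^\varepsilon(W=1)=\varepsilon$ and $\mathrm P^\varepsilon(c|w)\propto\pi_c\beta_c^{\mathbf 1\{w=1\}}$.
2. If $j>1$ and $W=Y_{j-1}$, let $\mathrm P^\varepsilon(c)\propto\pi_c$ and $\mathrm P^\varepsilon(W=1|c)=\varepsilon\beta_c$.
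3. If $j>1$ and $W\in Pa(Y_{j-1})$, let $\mathrm P^\varepsilon(c)\propto\pi_c$, $\mathrm P^\varepsilon(W=1)=\varepsilon$ and $\mathrm P^\varepsilon(Y_{j-1}=1|c,w)=\varepsilon\beta_c^{\mathbf 1\{w=1\}}$.

Parents that are not displayed are ignored, and all other nodes are uniform. For small $\varepsilon$, this is a positive BN on $\mathcal G$.

Let $A$ be the event $\{W=1\}$ in Cases 1 and 2, and $\{W=Y_{j-1}=1\}$ in Case 3. Put $E=A\cap\{Y=1\}$. As $\varepsilon\to0$, the posterior converges to the normalization of

$$
(\theta^3,\theta^{2n(\mathbf x)},1,\dots,1),\qquad n(\mathbf x)=\mathbf 1\{A\}+\mathbf 1\{Y=1\}.
$$

Fix $\theta$ so large that the largest normalized entry always exceeds $\tau$. For small $\varepsilon$, the distribution is then $\tau$-dominant, with $h=2$ on $E$ and $h=1$ elsewhere. Condition (i) holds.

**Condition (ii).** The constant classifier $g=1$ belongs to $\mathcal H$. Let $d\in\{2,3\}$ be the number of nodes that define $E$. The excess error of $g$ is at most $\mathrm P^\varepsilon(E)=O(\varepsilon^d)$, whereas every $\mathbf x\notin E$ has probability $\Omega(\varepsilon^{d-1})$.

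**Condition (iii).** We apply the second-difference identity of Varando et al. (2018) to a marginal of the network. For $a,b\in\{0,1\}$, let $\mathbf x^{ab}$ be the partial assignment with $W=a$ and $Y=b$ in which all other features preceding $Y$ equal $1$.

In any positive BN on $\mathcal G$, the marginal $\mathrm P(c,\mathbf x^{ab})$ is the product of the factor of $Y$, which does not involve $a$, and earlier factors, which do not involve $b$. Hence the vectors $r^{ab}=\mathrm P(C|\mathbf x^{ab})$ satisfy

$$
r_1^{00}\,r_1^{11}\,r_2^{01}\,r_2^{10}=r_2^{00}\,r_2^{11}\,r_1^{01}\,r_1^{10}.\tag{9}
$$

Each $r^{ab}$ is an average of the posteriors at the extensions of $\mathbf x^{ab}$. By compactness, every $q\in\mathcal Q(\mathcal G)$ therefore admits vectors $r^{ab}\in\operatorname{conv}\{q(\mathbf x):\mathbf x\text{ extends }\mathbf x^{ab}\}$ that satisfy (9).

Suppose that $q$ has both properties in (iii). The extensions of $\mathbf x^{00}$, $\mathbf x^{01}$ and $\mathbf x^{10}$ lie outside $E$, so $r^{00}=r^{01}=r^{10}=v^1$. Then (9) gives $r_1^{11}=e^\gamma r_2^{11}$. The extensions of $\mathbf x^{11}$ lie in $E$, so $r_2^{11}\ge r_1^{11}$ and $r_2^{11}\ge1/K$. This contradicts $\gamma>0$ and proves part (a).

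### D.2 Nested Graphs with $\kappa\ge3$

Write $\sigma$ for a joint value of all spouses and $y$ for a value of the last child. We will choose positive vectors $\pi,p(\sigma,y)\in\Delta$ and positive weights with

$$
\sum_yw(y|\sigma)\,p(\sigma,y)=\pi\qquad\text{for all }\sigma.\tag{10}
$$

Define $\mathrm P^\varepsilon$ by (7), using $Q_0=\dots=Q_{k-1}=\pi$, $Q_k=p$, $w_k=w$, and uniform weights $w_j$ for $j<k$. This distribution is positive and representable, its posterior is $p(\sigma,y)$, and $\mathrm P^\varepsilon(\mathbf x)\propto w(y|\sigma)$.

We call the inputs with a given $\sigma$ a *row*, and the dominant class of an input its *label*. Put $n=3$ in part (b) and $n=\kappa$ in part (c). Select distinct rows $\sigma_1,\dots,\sigma_n$, and let all other rows copy $\sigma_2$. Put $E=\{\sigma=\sigma_1,\ y=0\}$. Both constructions will have the following properties:

- All labels lie in $\{1,\dots,n\}$, and the label $c$ does not occur in row $\sigma_c$.
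- The label $1$ occurs in every row other than $\sigma_1$, and the label on $E$ is $2$.

Let $g=1$ on $E$ and $g=h$ elsewhere. Then $g$ depends only on $(\sigma,y)$ and takes the value $1$ in every row. Lemma 3 with $Q_0=\dots=Q_{k-1}=v^1$ shows that $g\in\mathcal H$.

The two properties also imply (iii). Suppose that $q$ violates it, and take the functions $Q_j$ that Lemma 3 provides for $q$. Fix $z_0$. Iterating (3) shows that, for every $\sigma$, the vector $Q_0(z_0)$ is a convex combination of values of $q$ in row $\sigma$. For $2\le c\le n$, this gives

$$
Q_0(z_0)\in\operatorname{conv}\{v^a:a\le n,\ a\ne c\}.
$$

By affine independence, $Q_0(z_0)=v^1$. However, $q_1\le q_2$ throughout row $\sigma_1$: on $E$ by assumption, and outside $E$ because the label $1$ does not occur. This contradicts $v_1^1>v_2^1$.

It remains to give the constructions and to check (i) and (ii).

**Part (b).** Fix a positive $\pi\in\Delta$ with $\pi_1,\pi_2,\pi_3>1/4$. Choose positive $p^\varepsilon\in\Delta$ with $p_2^\varepsilon>1/2$ and $p^\varepsilon\to(e_1+e_2)/2$. In each row, the value $y=0$ has weight $1/2$, and the other values share the remaining weight equally. The posteriors are as follows.

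| Row | $y=0$ | Label | $y\ne0$ | Label |
|---|---|---|---|---|
| $\sigma_1$ | $p^\varepsilon$ | 2 | $2\pi-p^\varepsilon$ | 3 |
| $\sigma_2$ | $\pi+(e_1-e_3)/4$ | 1 | $\pi-(e_1-e_3)/4$ | 3 |
| $\sigma_3$ | $\pi+(e_1-e_2)/4$ | 1 | $\pi-(e_1-e_2)/4$ | 2 |

Equation (10) and the two properties hold. For small $\varepsilon$, all six vectors are positive, and the labeled entries exceed $1/2$. The same is true of their limits outside $E$, which gives (i). The feature distribution does not depend on $\varepsilon$, and the excess error of $g$ is $\mathrm P^\varepsilon(E)(p_2^\varepsilon-p_1^\varepsilon)\to0$. This gives (ii).

**Part (c).** Fix $\delta>0$ with $(1-\delta)(1-1/\kappa)>\tau$, and let $u\in\Delta$ be uniform. For distinct $a,c\le\kappa$, put

$$
\pi=\frac{1-\delta}\kappa\sum_{i=1}^\kappa e_i+\delta u,\qquad
p^{c,a}=(1-\delta)\Big(\frac{\kappa-1}\kappa e_a+\frac1\kappa e_c\Big)+\delta u.
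$$

The entry $a$ of $p^{c,a}$ exceeds $\tau$. For fixed $c$, the average of these $\kappa-1$ vectors is $\pi$.

In row $\sigma_c$, assign the vectors $p^{c,a}$ to the values of $y$ so that each vector has total weight $1/(\kappa-1)$. In row $\sigma_1$, let $y=0$ carry $p^{1,2}$ with weight $\varepsilon$. The last child has at least $\kappa-1$ further values, so all other weights can be kept bounded away from zero as $\varepsilon\to0$.

Equation (10) and the two properties hold. The posteriors are positive and do not depend on $\varepsilon$, which gives (i). Since $\mathrm P^\varepsilon(E)=O(\varepsilon)$, condition (ii) holds as well. □

## E PROOF OF THEOREM 3

We use the scores of Appendix B and an elementary observation. A real function $\psi$ on a finite set is the log-ratio of two positive distributions if and only if it vanishes identically or takes both signs. Necessity follows from normalization. For sufficiency, choose a positive distribution $\nu$ with $\sum_y\nu(y)(e^{\psi(y)}-1)=0$, and use $\nu e^\psi$ and $\nu$.

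The log-odds of a positive BN are the sum of an arbitrary function of $Pa(C)$ and one term for each child of $C$. For each value of the child's other parents, this term is an arbitrary log-ratio. By the observation, multiplying all terms by a positive constant again gives a positive BN. Hence the scores of $\mathcal Q(\mathcal G)$ are closed under positive scaling, for every $\mathcal G$.

### E.1 Upper Bound

Let $\eta(\mathbf x)=\min_c\mathrm P^*(c|\mathbf x)$, so that $\mathbb E[\eta]=R$. The true log-odds $\lambda$ satisfy $|\lambda|=\log((1-\eta)/\eta)$. Since $\mathrm P^*$ is representable, for every $b>0$ some table in $\mathcal Q(\mathcal G)$ has the score $\lambda/b$ wherever $\mathrm P^*(\mathbf x)>0$. Its conditional risk is zero where $\eta=0$. Elsewhere it equals

$$
\eta\,e^{|\lambda|}\Big(1-\frac{|\lambda|}b\Big)_++\eta\Big(1+\frac{|\lambda|}b\Big)\le\eta\,\frac{e^{b-1}}b+\eta+\frac{\eta\log(1/\eta)}b,
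$$

where we used $t_+\le e^{t-1}$ with $t=b-|\lambda|$. By Jensen's inequality,

$$
\min_{\mathcal Q(\mathcal G)}M_{\mathrm P^*}\le R\Big(1+\frac{e^{b-1}+\log(1/R)}b\Big).
$$

Moreover, $\mathrm{Err}(q)\le M_{\mathrm P^*}(q)$, because $\ell(p,c)\ge1$ unless $p_c$ is the unique largest entry of $p$. Lemma 2 now gives the first inequality in (a). For the second, choose $b$ with $e^b=\log(1/R)/\log\log(1/R)$.

### E.2 Lower Bound

**The distribution.** Let $n\ge3$ and $0<\alpha\le1/(n\log n)$. The graph has binary features $S_0,\dots,S_n$, fully connected among themselves, and binary features $Y_0,\dots,Y_n$ with $Pa(Y_i)=\{C,S_i\}$. There are no other edges. Put

$$
\frac{\mathrm P^*(C=1)}{\mathrm P^*(C=2)}=\alpha^{2n-1},\qquad
\mathrm P^*(Y_i=1|C=1,s_i)=1,\qquad
\mathrm P^*(Y_i=1|C=2,s_i)=\alpha^{2(1-s_i)}.
$$

Identify $s=(s_0,\dots,s_n)$ with a subset of $\{0,\dots,n\}$. Its distribution can be chosen freely. We take it proportional to the column $p_1$ below, where $\rho=1/(1-\alpha)$. Subsets that are not listed have probability zero.

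| $s$ | $p_1(s)$ | $p_2(s)$ | $\xi_s$ | Minimizers of $J_s$ |
|---|---|---|---|---|
| $\{0\}$ | $(n-1)\rho$ | $(n-1)\alpha\rho$ | $n-1$ | $[-1,1]$ |
| $\{0,i\}$, $3\le i\le n$ | $\alpha\rho$ | $\rho$ | $-1$ | $[-1,1]$ |
| $\{0,1\}$, $\{0,2\}$ | $2\alpha\rho$ | $2\rho$ | $-1$ | $\{-1\}$ |
| $\{0,\dots,n\}$ | $1+\alpha$ | $(1+\alpha)\alpha^{1-2n}$ | $1$ | $\{-1\}$ |
| $\{i\}$, $3\le i\le n$ | $1$ | $\alpha$ | $0$ | $\{1\}$ |
| $\{1,2\}$ | $\alpha$ | $1$ | $0$ | $\{-1\}$ |

Here $p_2(s)=\alpha^{3-2|s|}p_1(s)$. With $\omega=\mathrm P^*(C=1)/\sum_sp_1(s)$, we therefore have

$$
\mathrm P^*(c,s,\mathbf Y=\mathbf 1)=\omega\,p_c(s).
$$

Only class $2$ occurs at inputs with $\mathbf y\ne\mathbf 1$. Summing the smaller of $p_1(s)$ and $p_2(s)$ gives the Bayes error

$$
R(n,\alpha)=\omega\big(1+\alpha(n+(2n+1)\rho)\big)=\omega\big(1+O(1/\log n)\big),\qquad\omega=\Theta(\alpha^{2n-1}/n).\tag{11}
$$

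**The minimizers.** Let $f(s)$ be the score of a table in $\mathcal Q(\mathcal G)$ at $(s,\mathbf y=\mathbf 1)$. If the table has finite risk, then $f$ is finite on the listed subsets. There it agrees with an affine function $\beta+\sum_ia_is_i$. Indeed, this holds for positive BNs, and the restrictions of affine functions form a closed linear space.

Every affine function satisfies

$$
\sum_s\xi_sf(s)=(n-1)f(\{0\})+f(\{0,\dots,n\})-\sum_{i=1}^nf(\{0,i\})=0.
$$

Put $J_s(t)=p_1(s)(1-t)_++p_2(s)(1+t)_++\xi_st$. It follows that

$$
M_{\mathrm P^*}\ge\omega\sum_sJ_s(f(s))\ge\omega\sum_s\min_tJ_s(t).\tag{12}
$$

The slopes of $J_s$ on $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$ are $\xi_s-p_1$, $\xi_s-p_1+p_2$ and $\xi_s+p_2$. Their signs give the last column of the table.

Exactly one affine function meets the last four lines of that column. The equations $f(\{0,1\})=f(\{0,2\})=f(\{1,2\})=-1$ give $a_0=a_1=a_2=-(1+\beta)/2$. The equations $f(\{i\})=1$ give $a_i=1-\beta$ for $i\ge3$. Finally, $f(\{0,\dots,n\})=-1$ gives $\beta=1-2\delta$ with $\delta=1/(2n-3)$. The function is thus

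$$
f^\circ(s)=1-2\delta-(1-\delta)(s_0+s_1+s_2)+2\delta\sum_{i=3}^ns_i.
$$

It also meets the first two lines, since

$$
f^\circ(\{0\})=-\delta,\qquad f^\circ(\{0,i\})=\delta\quad(3\le i\le n).\tag{13}
$$

A positive BN attains equality in (12). Give $C$ the log-odds $\gamma(\beta-n-1)$. Give $Y_i$ the log-ratio $\gamma(a_is_i+1)>0$ at $y_i=1$ and $-T<0$ at $y_i=0$, which is possible by the observation above. The score is $f^\circ$ at $\mathbf y=\mathbf 1$. For large $T$, it is at most $-1$ at all other inputs, which then contribute no loss.

Consequently, every minimizer of $M_{\mathrm P^*}$ satisfies (13). By Lemma 2, almost surely all MMBNs eventually have the same signs at these inputs. They predict class $2$ at $\{0\}$ and class $1$ at $\{0,i\}$ for $i\ge3$. Their error is therefore at least

$$
\omega\rho\big((n-1)+(n-2)\big)\ge(2n-3)\,\omega.\tag{14}
$$

**The parameters.** Put $R_n=R(n,1/(n\log n))$. By (11), $\log(1/R_n)=(2+o(1))\,n\log n$. Given a small $R$, take the largest $n$ with $R_n\ge R$. Since $R(n,\alpha)$ is continuous in $\alpha$ and vanishes as $\alpha\to0$, some $\alpha\le1/(n\log n)$ gives $R(n,\alpha)=R$. From $R_{n+1}<R\le R_n$, we obtain

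$$
\frac{\log(1/R)}{\log\log(1/R)}=(2+o(1))\,n.
$$

By (11), the bound (14) equals $(1-o(1))\Phi(R)$. □
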